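# A SHORT PROOF OF STRONG CONVERGENCE FOR A DOUBLE INERTIAL BREGMAN MANN-TYPE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezugorie recently proposed a double inertial Mann-type method for finding a fixed point of a Bregman demigeneralized mapping that also solves a monotone variational inequality in a reflexive Banach space. We give a short proof of his strong convergence theorem. As in that theorem, the Bregman function is strongly convex and uniformly Fréchet differentiable on bounded sets, the mapping satisfies a demiclosedness condition, a common solution exists, and the inertial terms are small in norm relative to the anchoring weights. The proof uses one inequality, obtained from the three-point identity, and one subsequence. It needs no preliminary bound on the iterates, no convexity estimate for the conjugate function, no auxiliary lemma on real sequences and no division into cases.

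**Keywords.** Double inertial method, Halpern iteration, Bregman distance, Demigeneralized mapping, Monotone variational inequality, Strong convergence.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 47J20, 47J25.

## 1. Introduction

Many problems of nonlinear analysis can be posed as variational inequalities or as fixed point equations. Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$, and let $A:E\to E^*$ be monotone. We write $VI(C,A)$ for the set of $q\in C$ such that

$$\langle Aq,y-q\rangle\ge0\qquad\forall y\in C,\tag{1.1}$$

and $F(T)$ for the fixed point set of a mapping $T:C\to E$. The basic methods for approximating fixed points are the averaging iteration of Mann [11] and the anchored iteration of Halpern [7].

Outside Hilbert spaces, such methods are often formulated with the distance that Bregman [4] associated with a convex function $f$. Nilsrakoo and Saejung [13] and Aoyama, Kimura and Kohsaka [2] studied Halpern-type schemes for the squared norm of a Banach space. Suantai, Cho and Cholamjiak [18] treated more general $f$. Inertial terms go back to Polyak [14], and Tan, Zhou and Li [19] analysed an inertial Halpern–Mann scheme in Hilbert spaces.

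Ezugorie [6] combined these ingredients to approximate a point of

$$\Gamma:=F(T)\cap VI(C,A),$$

where $T$ is Bregman demigeneralized in the sense of [1]. His main result, [6, Theorem 3.3], states that the iterates converge strongly to the Bregman projection of the limiting anchor onto $\Gamma$. The proof first bounds the iterates by induction. It then estimates the fixed point residual through the uniform convexity of $f^*$, and treats two cases with the lemmas of Xu [20] and Maingé [10]. The shortest arguments we know for related schemes, such as that of [19], move the two cases into a lemma of the kind found in [8, 16]. They still require that lemma, a prior bound on the iterates and separate estimates for the residual and the distance.

We prove the theorem under Assumption 3.1 below without these steps. Pairing the update with $x_{n+1}-p$, where $p$ is the expected limit, gives a single inequality containing all the residuals. We examine it only at indices where the distance to $p$ is large and fails to drop by a fixed multiple of the step. At those indices it gives boundedness, vanishing residuals and the final contradiction together.

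The idea of examining indices at which descent fails is due, in this setting, to Maingé [10]; see also [16] and the level-crossing argument in [3, Lemma 3.1]. The alternative "already close, or closer by a multiple of the step" is familiar from subgradient methods [17]. Our contribution is to apply it directly to inequality (3.6), which makes the other steps unnecessary.

Section 2 collects the definitions and proves two elementary lemmas. Section 3 contains the algorithm and the convergence proof, and Section 4 compares the argument with earlier ones.

## 2. Preliminaries

Let $f:E\to\mathbb R$ be convex and Fréchet differentiable. Its *Bregman distance* is

$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

Expanding the definition gives the *three-point identity* [5]:

$$\langle\nabla f(y)-\nabla f(z),y-x\rangle=D_f(x,y)+D_f(y,z)-D_f(x,z).\tag{2.1}$$

Throughout, $f$ is *strongly convex with modulus* $\mu>0$, that is,

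$$D_f(x,y)\ge\frac\mu2\|x-y\|^2\qquad\forall x,y\in E.\tag{2.2}$$

It is also *uniformly Fréchet differentiable on bounded sets*: for each bounded $B\subset E$,

$$\omega_B(d):=\sup\{D_f(v+h,v):v\in B,\ \|h\|\le d\}=o(d)\qquad\text{as }d\downarrow0.$$

By (2.2) and reflexivity, $f-\xi$ has a unique minimizer on each nonempty closed convex set, for every $\xi\in E^*$. In particular, $\nabla f:E\to E^*$ is bijective, and we use the customary notation $\nabla f^*$ for its inverse. Likewise, $D_f(\cdot,x)$ has a unique minimizer $P_Q^fx$ on a nonempty closed convex set $Q$. This is the *Bregman projection*, and its first-order optimality condition is

$$\langle\nabla f(x)-\nabla f(P_Q^fx),\,y-P_Q^fx\rangle\le0\qquad\forall y\in Q.\tag{2.3}$$

Both lemmas of this section are known; see [15] for the first and [1, 12] for the second. We include their proofs.

**Lemma 2.1.** *If $\{v_n\}$ is bounded and $\|w_n-v_n\|\to0$, then $\|\nabla f(w_n)-\nabla f(v_n)\|\to0$.*

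*Proof.* Let $B$ be bounded, $v\in B$ and $d:=\|w-v\|>0$. For $\|h\|=d$, identity (2.1) gives

$$\langle\nabla f(w)-\nabla f(v),h\rangle=D_f(w+h,v)-D_f(w+h,w)-D_f(w,v)\le\omega_B(2d).$$

Thus $\|\nabla f(w)-\nabla f(v)\|\le\omega_B(2d)/d$, which tends to $0$ with $d$. $\square$

Let $A:E\to E^*$ be continuous and *monotone*, so that $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. For $r>0$ and $x\in E$, the *resolvent* $K_rx$ is the unique $z\in C$ satisfying

$$\langle Az,y-z\rangle+\frac1r\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0\qquad\forall y\in C.\tag{2.4}$$

It is well defined by the following classical fact [9, Chapter III]: the variational inequality for a continuous strongly monotone operator on a nonempty closed convex subset of a reflexive space has exactly one solution. Here the operator is $z\mapsto rAz+\nabla f(z)-\nabla f(x)$. This fact serves only to define the iteration.

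**Definition 2.2.** [1, 6] Let $\eta\le0$. A mapping $T:C\to E$ with $F(T)\ne\emptyset$ is *$(\eta,0)$-Bregman demigeneralized* if

$$\langle\nabla f(x)-\nabla f(Tx),x-q\rangle\ge(1-\eta)D_f(x,Tx)\qquad\forall x\in C,\ q\in F(T).$$

We say that $I-T$ is *demiclosed at zero* if $v_n\in C$, $v_n\rightharpoonup q$ and $\|v_n-Tv_n\|\to0$ imply $q\in F(T)$.

**Lemma 2.3.** *Let $A$ be continuous and monotone, and let $T$ be $(\eta,0)$-Bregman demigeneralized. Then*

(a) $VI(C,A)=\{q\in C:\langle Ay,y-q\rangle\ge0\ \ \forall y\in C\}$;

(b) $F(T)=\{q\in C:D_f(q,Tx)\le D_f(q,x)\ \ \forall x\in C\}$.

*Consequently, $\Gamma$ is closed and convex.*

*Proof.* (a) Monotonicity gives one inclusion. For the other, replace $y$ by $q+\tau(y-q)$ with $\tau\in(0,1)$, divide by $\tau$ and let $\tau\downarrow0$.

(b) If $q\in F(T)$, Definition 2.2 and (2.1) give $D_f(q,Tx)\le D_f(q,x)+\eta D_f(x,Tx)\le D_f(q,x)$. Conversely, taking $x=q$ gives $D_f(q,Tq)=0$, so $Tq=q$.

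Each inequality in (a) and (b) is continuous and affine in $q$, because the terms $f(q)$ cancel in (b). This proves the last assertion. $\square$

## 3. Main Results

**Assumption 3.1.** The set $C$ is a nonempty closed convex subset of a real reflexive Banach space $E$, and the following hold.

(C1) $f:E\to\mathbb R$ is strongly convex with modulus $\mu>0$ and uniformly Fréchet differentiable on bounded sets.

(C2) $A:E\to E^*$ is continuous and monotone, and $\inf_n r_n>0$.

(C3) $T:C\to E$ is $(\eta,0)$-Bregman demigeneralized for some $\eta\le0$, and $I-T$ is demiclosed at zero.

(C4) $\gamma_n\in(0,1)$, $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. Moreover, $\theta_{n,1},\theta_{n,2}\in(0,\mu/2)$ and $\theta_n:=\theta_{n,1}+\theta_{n,2}=o(\gamma_n)$.

(C5) $\Gamma=F(T)\cap VI(C,A)\neq\emptyset$.

**Algorithm** [6].

**Initialization.** Fix $\alpha>0$, $\delta,\lambda\in(0,1)$, points $x_{-1},x_0,x_1\in E$ and a sequence $u_n\to u$ in $E$. For $n\ge1$, perform the following steps.

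**Step 1.** For $i=1,2$, put $d_{n,i}:=\nabla f(x_{n-i+1})-\nabla f(x_{n-i})$ and choose $\alpha_{n,i}$ with

$$|\alpha_{n,i}|\le\min\{\alpha,\ \theta_{n,i}/\|d_{n,i}\|\},\tag{3.1}$$

where the quotient is $+\infty$ if $d_{n,i}=0$. Set $e_n:=\alpha_{n,1}d_{n,1}+\alpha_{n,2}d_{n,2}$.

**Step 2.** Compute

$$\begin{cases}
t_n=P_C^f\big(\nabla f^*(\nabla f(x_n)+e_n)\big),\\
z_n=K_{r_n}t_n,\\
y_n=\nabla f^*\big(\lambda\nabla f(z_n)+(1-\lambda)\nabla f(Tz_n)\big),\\
x_{n+1}=\nabla f^*\big(\gamma_n\nabla f(u_n)+(1-\gamma_n)[(1-\delta)\nabla f(z_n)+\delta\nabla f(y_n)]\big).
\end{cases}\tag{3.2}$$

**Remark 3.2.** This setting covers that of [6, Theorem 3.3].

(a) In [6], strong convexity enters through condition (C4), which refers to the modulus $\mu$ in inequality (2.3) of that paper. The proof there uses this inequality. We list it in (C1) for clarity. The remaining conditions imposed there on $f$ and on the norm of $E$ need not be assumed.

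(b) Only an upper bound on $\alpha_{n,i}$ is printed in [6], and the proof there treats these coefficients as nonnegative. Condition (3.1) includes all such choices. Some lower bound is necessary. Take $E=C=\mathbb R$, $f(x)=x^2/2$, $A=0$, $T=I$, $u_n=0$ and $\alpha_{n,2}=0$. Then $x_n=(-1)^n$ satisfies (3.2) with $\alpha_{n,1}=-(2-\gamma_n)/(2-2\gamma_n)$.

**Theorem 3.3.** *Under Assumption 3.1, every sequence $\{x_n\}$ generated by (3.1)–(3.2) converges strongly to $p:=P_\Gamma^fu$.*

*Proof.* The point $p$ is well defined by Lemma 2.3. Put

$$a_n:=D_f(p,x_n),\qquad s_n:=\frac{\gamma_n}{1-\gamma_n},\qquad\beta:=\delta(1-\lambda)\in(0,1),\qquad g_n:=\nabla f(u_n)-\nabla f(p),$$

$$R_n:=D_f(z_n,t_n)+(1-\beta)D_f(x_{n+1},z_n)+\beta D_f(x_{n+1},Tz_n).$$

By (C4), $s_n\to0$, $\sum_ns_n=\infty$ and $\theta_n/s_n\to0$. By Lemma 2.1, $g_n\to\nabla f(u)-\nabla f(p)$ in norm.

**The basic inequality.** We have $\|e_n\|\le\theta_n<\mu$, and (2.2) gives $\|x-y\|\le\frac12+D_f(x,y)/\mu$. Hence (2.1) and (2.3) yield

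$$\begin{aligned}
D_f(p,t_n)+D_f(t_n,x_n)-a_n&=\langle\nabla f(t_n)-\nabla f(x_n),t_n-p\rangle\le\langle e_n,t_n-p\rangle\\
&\le\theta_n\big(\|t_n-x_n\|+\|p-x_n\|\big)\le D_f(t_n,x_n)+\theta_n(1+a_n/\mu).
\end{aligned}$$

That is,

$$D_f(p,t_n)\le a_n+\theta_n(1+a_n/\mu).\tag{3.3}$$

By (2.4) and Lemma 2.3(a), $\langle\nabla f(z_n)-\nabla f(t_n),z_n-p\rangle\le r_n\langle Az_n,p-z_n\rangle\le0$. With Lemma 2.3(b) and (2.1), this gives

$$D_f(p,Tz_n)\le D_f(p,z_n)\le D_f(p,t_n)-D_f(z_n,t_n).\tag{3.4}$$

Eliminating $y_n$ from (3.2), we find

$$(1-\beta)\big[\nabla f(x_{n+1})-\nabla f(z_n)\big]+\beta\big[\nabla f(x_{n+1})-\nabla f(Tz_n)\big]=s_n\big[\nabla f(u_n)-\nabla f(x_{n+1})\big].\tag{3.5}$$

Pair (3.5) with $x_{n+1}-p$ and use (2.1). The left side becomes

$$a_{n+1}+(1-\beta)\big[D_f(x_{n+1},z_n)-D_f(p,z_n)\big]+\beta\big[D_f(x_{n+1},Tz_n)-D_f(p,Tz_n)\big],$$

which is at least $a_{n+1}+R_n-D_f(p,t_n)$ by (3.4). The right side becomes

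$$s_n\big[\langle g_n,x_{n+1}-p\rangle-a_{n+1}-D_f(x_{n+1},p)\big].$$

Dropping the last term and applying (3.3), we obtain

$$(1+s_n)a_{n+1}+R_n\le a_n+\theta_n(1+a_n/\mu)+s_n\langle g_n,x_{n+1}-p\rangle.\tag{3.6}$$

**Convergence.** Fix $\varepsilon>0$. We claim that

$$a_{n+1}\le\max\{2\varepsilon,\ a_n-\varepsilon s_n\}\qquad\text{for all large }n.\tag{3.7}$$

Suppose instead that this fails on an infinite set $J$ of indices. For $n\in J$ we have $a_{n+1}>2\varepsilon$ and $a_n<a_{n+1}+\varepsilon s_n$. Insert the latter bound in (3.6), cancel $a_{n+1}$ and divide by $s_n$:

$$\Big(1-\frac{\theta_n}{\mu s_n}\Big)a_{n+1}+\frac{R_n}{s_n}\le\varepsilon+\frac{\theta_n}{s_n}+\frac{\varepsilon\theta_n}{\mu}+\langle g_n,x_{n+1}-p\rangle,\qquad n\in J.\tag{3.8}$$

For large $n\in J$, the left side is at least $\frac\mu4\|x_{n+1}-p\|^2$, while the right side is $O(1+\|x_{n+1}-p\|)$. Thus $\{x_{n+1}\}_{n\in J}$ is bounded, and (3.8) then gives $R_n=O(s_n)\to0$ along $J$. By (2.2),

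$$\|z_n-t_n\|\to0,\qquad\|x_{n+1}-z_n\|\to0,\qquad\|x_{n+1}-Tz_n\|\to0\qquad\text{along }J.$$

By reflexivity, we may shrink $J$ so that $x_{n+1}\rightharpoonup q$ along $J$. Then $z_n\rightharpoonup q\in C$ and $\|z_n-Tz_n\|\to0$, so $q\in F(T)$ by (C3). For each $y\in C$, monotonicity, (2.4), Lemma 2.1 and $\inf_nr_n>0$ give

$$\langle Ay,y-z_n\rangle\ge\langle Az_n,y-z_n\rangle\ge\frac1{r_n}\langle\nabla f(t_n)-\nabla f(z_n),y-z_n\rangle\to0\qquad\text{along }J.$$

Hence $\langle Ay,y-q\rangle\ge0$, and $q\in\Gamma$ by Lemma 2.3(a). Now pass to the limit in (3.8), using $a_{n+1}>2\varepsilon$ and $R_n\ge0$. By (2.3),

$$2\varepsilon\le\varepsilon+\langle\nabla f(u)-\nabla f(p),q-p\rangle\le\varepsilon.$$

This contradiction proves (3.7).

If (3.7) holds for $n\ge N$, induction gives

$$a_{n+1}\le\max\Big\{2\varepsilon,\ a_N-\varepsilon\sum_{k=N}^ns_k\Big\}\qquad(n\ge N).$$

Since $\sum_ks_k=\infty$, we have $a_n\le2\varepsilon$ for all large $n$. As $\varepsilon$ was arbitrary, $a_n\to0$, and $x_n\to p$ by (2.2). $\square$

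The choice $T=I$ on $C$ recovers [6, Corollary 3.4].

**Corollary 3.4.** *Assume (C1), (C2), (C4) and $VI(C,A)\ne\emptyset$. Let $u_n\to u$, let $t_n$ be defined by (3.1)–(3.2), and let*

$$x_{n+1}=\nabla f^*\big(\gamma_n\nabla f(u_n)+(1-\gamma_n)\nabla f(K_{r_n}t_n)\big).$$

*Then $x_n\to P^f_{VI(C,A)}u$ strongly.*

## 4. Discussion and Conclusion

**Table 1.** Ingredients of the convergence proofs.

| Proof | Setting | Prior bound on the iterates | Source of the fixed point residual | Lemmas on real sequences |
|---|---|---|---|---|
| [2, Theorems 4.1, 5.5] | Squared Banach norm, no inertia | Induction | Uniform convexity of $E^*$ | Xu and Maingé |
| [19, Theorem 2.1] | Hilbert space, one inertial term | Induction | Hilbert space identity | One lemma containing both cases |
| [6, Theorem 3.3] | Scheme (3.2) | Induction | Uniform convexity of $f^*$ | Xu and Maingé |
| Theorem 3.3 above | Scheme (3.2) | None | Three-point identity | None |

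**Discussion.** The first two rows concern different theorems and are included only to compare methods. Two choices account for the shorter proof.

First, $z_n$ and $Tz_n$ are each compared with $x_{n+1}$. Their Bregman distances from $x_{n+1}$ appear as exact terms when (3.5) is paired with $x_{n+1}-p$. We therefore need no strengthened Jensen inequality for $f^*$, no continuity of $\nabla f^*$, and no estimate of $x_{n+1}-x_n$.

Second, the negation of (3.7) supplies both a lower bound on $a_{n+1}$ and an upper bound on $a_n-a_{n+1}$. The upper bound turns (3.6) into (3.8), which bounds the selected iterates and their residuals. The lower bound gives the contradiction.

**Remark 4.1.** The proof uses only the bound $\|e_n\|\le\theta_n$, and not the form of $e_n$. Under Assumption 3.1, the conclusion therefore holds for arbitrary perturbations $e_n\in E^*$ obeying this bound, including sums of more than two inertial terms. The parameters $\delta,\lambda$ may also depend on $n$, provided $\delta_n(1-\lambda_n)$ stays in a compact subinterval of $(0,1)$. One simply replaces $\beta$ by this number throughout.

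### Concluding Remark

Under Assumption 3.1, strong convergence of Ezugorie's method follows from inequality (3.6) and one use of weak compactness. The same argument covers every perturbation allowed in Remark 4.1, so it establishes that the inertial terms preserve convergence. It gives no rate and makes no claim of acceleration.
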